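\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\bar x}
\newcommand{\bv}{\bar v}
\newcommand{\bg}{\bar g}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{\bf\Large A Sharp Complexity Threshold for Strongly Subregular}
\smallskip
\centerline{\bf\Large Affine Variational Inequalities}
\bigskip\bigskip
\begin{center}
Claude\\
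Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Strong metric subregularity is known to force fast convergence of Newton iterates that stay near a solution. We ask whether it also allows the solution to be found at a reasonable cost. We consider affine variational inequalities $Mx+q+N_C(x)\ni0$ with $\|M\|\le1$ whose mapping is strongly subregular with constant $\kappa$ on the whole space. The answer changes at the positive root $\kappa_*\approx1.0327$ of the equation $\kappa=\coth 2\kappa$. For $\kappa<\kappa_*$ we give a projection method that converges linearly in any Hilbert space, at a rate depending only on $\kappa$, and runs in polynomial time for rational polyhedral data. For $\kappa>\kappa_*$, reducing a known error bound by any fixed factor is intractable, even when $M=-I$. If $C$ is accessed through projections, or through quasi-Newton subproblems with positive definite matrices, the number of steps must be exponential in the dimension. If $C$ is an explicitly given polyhedron, there is no polynomial-time algorithm unless NP has randomized quasi-polynomial-time algorithms. The case $\kappa=\kappa_*$ is left open.
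\end{abstract}

\section{Introduction}

Two things are expected of a well-conditioned problem: a small residual should guarantee a small error, and a small residual should be attainable at a moderate cost. For a square linear system, a bound on the condition number provides both. For a generalized equation, the first property is strong metric subregularity. In this paper we determine, for affine variational inequalities, how strong the first property must be in order to imply the second.

We begin with the notation. Throughout, $X$ is a real Hilbert space, $\R^n$ carries the Euclidean norm, $\ball$ is the closed unit ball, and $s_+=\max\{s,0\}$. The distance from a point $y$ to a set $D$ is $d(y,D)$, with $d(y,\emptyset)=+\infty$. For a nonempty closed convex set $C\subset X$ we denote by $\Pi_C$ the projection onto $C$ and by $N_C(x)$ the normal cone, which is empty for $x\notin C$. A mapping $T:X\rightrightarrows X$ is {\em strongly (metrically) subregular} at $\bx$ for $0$, with constant $\kappa$ and neighborhood $U$, if $0\in T(\bx)$ and
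\begin{equation}\label{ssr}
\|x-\bx\|\le\kappa\,d(0,T(x))\quad\text{for all }x\in U.
\end{equation}

This property is treated in \cite{DR} and was studied systematically by Cibulka, Dontchev and Kruger \cite{CDK}. They show that it survives the addition of a function with calmness constant $\mu$ when $\kappa\mu<1$ \cite[Theorem 2.1]{CDK}. For $T=f+F$ with $f$ smooth, they show that Newton sequences staying near $\bx$ converge superlinearly \cite[Theorem 6.1]{CDK}. Under a Dennis--Mor\'e condition, the same is true for the inexact quasi-Newton method
\begin{equation}\label{qn}
f(x_k)+B_k(x_{k+1}-x_k)+r_k(x_k)+F(x_{k+1})\ni0,
\end{equation}
see \cite[Theorem 6.3]{CDK}. These theorems take the sequence as given. One would like to improve them by exhibiting a method whose steps can be computed cheaply and whose progress is controlled by the constants in \eqref{ssr}.

The difficulty is already present for the affine variational inequality
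\begin{equation}\label{avi}
0\in T(x):=Mx+q+N_C(x),
\end{equation}
where $M$ is a bounded linear operator and $q\in X$. This is the form of every Newton subproblem when $F=N_C$. We say that \eqref{avi} belongs to the {\em class $\cS(\kappa)$} if $\|M\|\le1$ and there is a solution $\bx$ for which \eqref{ssr} holds with $U=X$. The solution is then unique. Since $N_C(x)$ is a cone, the bound on $M$ is only a normalization, and $\kappa$ plays the role of a condition number. Moreover, for $c\in X$ and $R>0$ the substitution
\begin{equation}\label{scale}
(M,q,C)\ \longmapsto\ \big(M,\ (Mc+q)/R,\ (C-c)/R\big)
\end{equation}
preserves $\cS(\kappa)$ and moves the solution to $(\bx-c)/R$. Hence improving any known error bound, however small, by a factor $\theta\in(0,1)$ amounts to the following task:
\begin{equation}\label{task}
\text{given a problem in $\cS(\kappa)$ with $\|\bx\|\le1$, find $x$ with $\|x-\bx\|\le\theta$.}
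\end{equation}

The strongest earlier result on \eqref{task} known to us comes from work on nonmonotone inclusions. Inequality \eqref{ssr} with $U=X$ implies the {\em weak Minty condition} of \cite{DDJ},
\begin{equation}\label{minty}
\la y,x-\bx\ra\ge-\varrho\|y\|^2\quad\text{whenever }y\in T(x),
\end{equation}
with $\varrho=\kappa$. Alacaoglu, Kim and Wright \cite{AKW} solve inclusions satisfying \eqref{minty}, with an $L$-Lipschitz single-valued part and a maximal monotone set-valued part, whenever $\varrho L<1$. This covers $\kappa<1$, which is also the range in which the perturbation theorem of \cite{CDK} applies to the term $Mx$. They record a conjecture that $\varrho L=1$ is the limit for first-order methods under \eqref{minty}. For the Minty condition itself, see \cite{AFSZ}.

On the negative side, the linear complementarity problem is NP-complete \cite{Chung}, and approximately solving affine variational inequalities on a cube is PPAD-complete \cite{BCCF}. These results do not bound the constant in \eqref{ssr}. Closer in spirit are the strong probabilistically checkable proofs of Paradise \cite{Par}, in which the fraction of failed tests is at least proportional to the distance from a correct proof. They give a discrete counterpart of \eqref{ssr}, with an unspecified constant.

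We show that the complexity of \eqref{task} changes at the positive root $\kappa_*\approx1.0327$ of
$$\kappa=\coth2\kappa .$$
In Section~\ref{upper} we solve \eqref{task} for each fixed $\kappa<\kappa_*$ with $O(1+\log(1/\theta))$ projections. Thus, for this class of problems, the value $1$ can be passed. The rest of the paper shows that $\kappa_*$ cannot. Section~\ref{needles} turns a thin convex set with a sharp tip into a problem in $\cS(\kappa)$, for any $\kappa>\kappa_*$. In Section~\ref{oracle} we deduce an unconditional exponential lower bound for methods that access $C$ only through subproblems with positive definite matrices. In Section~\ref{poly} we prove a lower bound for all algorithms and explicitly given polyhedra, assuming that NP does not have randomized quasi-polynomial-time algorithms. That proof does not use the PCP theorem.

\section{A projection method below the threshold}\label{upper}

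Both the method and the examples are governed by the function
$$\psi_a(s)=\big(a\sqrt{1+s^2}-s\big)_+,\quad s\ge0,$$
where $a\in(0,1)$. It is positive exactly on $[0,s_a)$, where $s_a=a/\sqrt{1-a^2}$, and on that interval $-1\le\psi_a'\le-(1-a)$. Since $a\sqrt{1+s_a^2}=s_a$, we have
$$A(a):=\int_0^\infty\psi_a(s)\,ds=\frac a2\operatorname{arsinh}s_a=\frac a2\operatorname{artanh}a .$$
The function $A$ increases continuously from $0$ to $+\infty$, and $A(1/\kappa_*)=1$.

\begin{theorem}\label{alg}
Let $0<\kappa<\kappa_*$. There exist an integer $J$ and a number $\rho\in(0,1)$, depending only on $\kappa$, with the following property. Given a problem in $\cS(\kappa)$, a point $c$ and a number $R>0$ with $\|c-\bx\|\le R$, one can compute a point $c^+$ with $\|c^+-\bx\|\le\rho R$, using $J$ projections onto $C$ and $O(J)$ vector operations and applications of $M$ or $M^*$.

Consequently, \eqref{task} can be solved with $O(1+\log(1/\theta))$ such operations. If $X=\R^n$, the data $M,q$ are rational, and $C$ is given by rational linear inequalities, then \eqref{task} can be solved in time polynomial in the input length and $\log(1/\theta)$.
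\end{theorem}

\begin{proof}
Increasing $\kappa$, we may assume that it is rational and greater than $1$. Since $A(1/\kappa)>1$, there is a rational $\gamma\in(0,1)$ such that $a:=\sqrt{1-\gamma}/\kappa$ satisfies $A(a)>1+\gamma$. Choose a small rational $\tau>0$ and then a large integer $J$ such that
\begin{equation}\label{param}
A(a)>(1+\gamma)\Big(1+\tau+\frac1{2(1-a)J\tau}\Big).
\end{equation}
Fix an integer $D\ge\sqrt{J\tau}+1/\sqrt\tau$ and define $\rho$ by $\rho^2=1-\gamma^2/(8D^2)$.

By \eqref{scale} we may suppose that $c=0$ and $R=1$. Starting from $x_0=0$, compute
$$x_j=\Pi_C(x_{j-1}-\tau q),\qquad y_j=Mx_j+(x_{j-1}-x_j)/\tau,\qquad j=1,\dots,J .$$
The projection is characterized by
\begin{equation}\label{proj}
\la x_{j-1}-\tau q-x_j,\,x-x_j\ra\le0\quad\text{for all }x\in C,
\end{equation}
and therefore $y_j\in T(x_j)$. Put
$$h_j=\|x_j-x_{j-1}\|,\qquad L_j=\sum_{i=1}^jh_i,\qquad E=\frac1\tau\sum_{j=1}^Jh_j^2 .$$
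Then $\|x_j\|\le L_j\le\sqrt{J\tau E}$. We distinguish two cases.

Suppose first that $E\ge1+\gamma$. We use \eqref{proj} with $x=\bx$ for $j=1$ and with $x=x_{j-1}$ for $j\ge2$. This gives
$$h_1^2/\tau\le\la q,\bx-x_1\ra+\la x_1,\bx\ra/\tau,\qquad h_j^2/\tau\le\la q,x_{j-1}-x_j\ra\quad(j\ge2),$$
and hence $E\le\la q,\bx-x_J\ra+\la x_1,\bx\ra/\tau$. Since $\bx$ solves \eqref{avi} and $\|\bx\|\le1$,
$$\la q,\bx-x_J\ra\le\la M\bx,x_J-\bx\ra\le\la M^*x_J,\bx\ra+1 .$$
Thus the vector $w=M^*x_J+x_1/\tau$ satisfies $\la w,\bx\ra\ge E-1>0$ and $\|w\|\le D\sqrt E$. For $c^+=(E-1)w/\|w\|^2$ we obtain
$$\|c^+-\bx\|^2\le1-\frac{(E-1)^2}{\|w\|^2}\le1-\frac{(E-1)^2}{D^2E}\le1-\frac{\gamma^2}{2D^2}\le\rho^2 .$$

Now suppose that $E<1+\gamma$. We claim that some $j\in\{1,\dots,J\}$ satisfies
\begin{equation}\label{good}
\kappa^2\|y_j\|^2\le\|x_j\|^2+1-\gamma .
\end{equation}
If not, then $a\sqrt{1+\|x_j\|^2}\le\|y_j\|\le\|x_j\|+h_j/\tau$ for every $j$, and so
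$$h_j/\tau\ge\psi_a(\|x_j\|)\ge\psi_a(L_j)\ge\psi_a(L_J).$$
Squaring and averaging over $j$ gives $\psi_a(L_J)^2\le E/(J\tau)$. The bounds on $\psi_a'$ yield
$$\int_{L_{j-1}}^{L_j}\psi_a\le h_j\big(\psi_a(L_j)+h_j\big)\le(1+\tau)\frac{h_j^2}\tau,\qquad
\int_{L_J}^\infty\psi_a\le\frac{\psi_a(L_J)^2}{2(1-a)}\le\frac E{2(1-a)J\tau}.$$
Adding these estimates contradicts \eqref{param}, which proves the claim.

Take $j$ as in \eqref{good}, and let $\lambda=\gamma/(4D^2)$ and $c^+=\lambda x_j$. Strong subregularity gives $\|x_j-\bx\|^2\le\|x_j\|^2+1-\gamma$, and we also have $\|x_j\|^2\le2D^2$. Hence
\begin{align*}
\|c^+-\bx\|^2&=(1-\lambda)\|\bx\|^2+\lambda\|x_j-\bx\|^2-\lambda(1-\lambda)\|x_j\|^2\\
&\le1-\lambda\gamma+2\lambda^2D^2=\rho^2 .
\end{align*}
This proves the first statement. The second follows by repeating the step.

For rational polyhedral data, a projection can be computed exactly in polynomial time \cite{KTK}. All other operations are rational and $J$ is fixed, so one step takes time polynomial in the length of the data, $c$ and $R$. Fix a rational $\rho'\in(\rho,1)$. After each step, round $c^+$ to a dyadic vector within distance $(\rho'-\rho)R$ and replace $R$ by $\rho'R$. Starting from $c=0$ and $R=1$, the $k$th center then needs only $O(k+\log n)$ bits per coordinate. This gives the time bound.
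\end{proof}

\begin{remark}\rm
Inequality \eqref{ssr} was used only at a point within distance $(2D+1)R$ of $\bx$. The method therefore works locally under local strong subregularity with constant $\kappa<\kappa_*$. Making progress by enclosing the intersection of two balls in a smaller one is a known device; see, for example, \cite{BLS}. What takes us past the value $1$ is the alternative based on $E$.
\end{remark}

\section{Strongly subregular problems built from needles}\label{needles}

In this section we construct problems for which both cases of the preceding proof fail. The ingredient is a convex set that lies close to the segment joining the origin to its tip.

\begin{definition}\rm
Let $\eta\in(0,1)$. An {\em $\eta$-needle} consists of a compact convex set $P\subset\R^N$, a point $\bv\in P$ with $\|\bv\|\le1$, and upper semicontinuous concave functions $u_1,\dots,u_H:P\to[0,1]$ that vanish at $\bv$ and whose mean $u=H^{-1}\sum_iu_i$ satisfies
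\begin{equation}\label{needle}
\|v-\bv\|\le(1+\eta)u(v)\quad\text{and}\quad\la\bv,\bv-v\ra\ge(1-\eta)u(v)\quad\text{for all }v\in P.
\end{equation}
\end{definition}

The data in the next theorem are written in terms of $P$ and the functions $u_i$ alone. They do not refer to the tip $\bv$.

\begin{theorem}\label{gadget}
Let $\kappa>\kappa_*$. There exist $\eta_0\in(0,1)$ and a function
$$W(s,u)=\min_{0\le j\le l}(p_js+b_ju)$$
with nonnegative rational coefficients such that the following holds. For any $\eta\in(0,\eta_0]$ and any $\eta$-needle, define, in $X=\R\times\R^H\times\R^N$,
\begin{equation}\label{data}
\begin{gathered}
M=-I,\qquad q=-\eta^{-1}\big(0,(1,\dots,1),0\big),\\
C=\Big\{(s,t,v)\ \Big|\ s\ge0,\ v\in P,\ 0\le t_i\le\frac\eta H\,W(s,u_i(v))\ \text{ for }i=1,\dots,H\Big\}.
\end{gathered}
\end{equation}
Then problem \eqref{avi} belongs to $\cS(\kappa)$, and its solution is $\bx=(0,0,\bv)$.
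\end{theorem}

\begin{proof}
Choose $a\in(1/\kappa,1/\kappa_*)$, so that $A(a)<1$. Approximating $\psi_a$ from above by a step function, we find rational numbers $0=\sigma_0<\dots<\sigma_l$ and $p_0>\dots>p_l=0$ with
$$p_j\ge\psi_a(\sigma_j)\ \text{ for all }j,\qquad b:=\sum_{j<l}p_j(\sigma_{j+1}-\sigma_j)<1 .$$
Put $\sigma_{l+1}=+\infty$. Consider the continuous concave function that vanishes at $0$ and has slope $p_j$ between $\sigma_j$ and $\sigma_{j+1}$. It has the form $\sigma\mapsto\min_j(p_j\sigma+b_j)$ with $0=b_0<\dots<b_l=b$, and this defines $W$. For $s,u\ge0$ we have $0\le W(s,u)\le bu$. We also have
\begin{equation}\label{active}
s+p_j\ge a\sqrt{s^2+u^2}\quad\text{whenever }s\ge0,\ u\in[0,1]\text{ and }W(s,u)=p_js+b_ju .
\end{equation}
This is clear for $u=0$. For $u>0$, the index $j$ attains the minimum only if $s/u\ge\sigma_j$, and then
$$p_j\ge\psi_a(s/u)\ge u\,\psi_a(s/u)\ge a\sqrt{s^2+u^2}-s .$$
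Choose $\eta_0>0$ such that $b\le1-\eta_0$ and $(1+\eta_0)(1+2\eta_0)\le a\kappa$.

The function $W$ is continuous, concave and nondecreasing in $u$, so $C$ is closed and convex. Clearly $\bx\in C$. Fix $x=(s,t,v)\in C$ and write $u_i=u_i(v)$ and $u=u(v)$. Then $\sum_it_i\le\eta bu$, and \eqref{needle} gives
$$\la M\bx+q,x-\bx\ra=\la\bv,\bv-v\ra-\eta^{-1}\sum_it_i\ge(1-\eta-b)u\ge0 .$$
Hence $0\in T(\bx)$. The same estimates give
\begin{equation}\label{dist}
\|x-\bx\|^2\le s^2+\eta^2u^2+(1+\eta)^2u^2\le(1+2\eta)^2(s^2+u^2).
\end{equation}

Now let $y=-x+q+w$ with $w\in N_C(x)$, and denote the first $H+1$ components of $y$ by $y_0,\dots,y_H$. The first $H+1$ components of $w$ form a normal vector at $(s,t)$ to the section of $C$ with $v$ fixed. That section is the polyhedron
$$\big\{(s',t')\ \big|\ s'\ge0,\ \ t'\ge0,\ \ \eta^{-1}t_i'\le H^{-1}(p_js'+b_ju_i)\ \text{ for all }i,j\big\}.$$
Hence there are nonnegative multipliers $\beta_0,\dots,\beta_H$ and $\lambda_{ij}$ such that, with $\lambda_i=\sum_j\lambda_{ij}$,
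\begin{equation}\label{mult}
-y_0=s+\beta_0+\frac1H\sum_{i,j}\lambda_{ij}p_j,\qquad -y_i=t_i+\beta_i+\frac{1-\lambda_i}\eta\quad(i=1,\dots,H).
\end{equation}
Moreover, $\lambda_{ij}>0$ only if the corresponding constraint is active, in which case $j$ attains the minimum in $W(s,u_i)$.

Put $\pi_i=(a\sqrt{s^2+u_i^2}-s)_+\in[0,1]$. By \eqref{active}, $p_j\ge\pi_i$ whenever $\lambda_{ij}>0$. Thus \eqref{mult} implies
$$s+\frac1H\sum_i\lambda_i\pi_i\le\|y\|\qquad\text{and}\qquad1-\lambda_i\le\eta\|y\|\ \text{ for all }i .$$
Using the convexity of $u\mapsto\sqrt{s^2+u^2}$, we conclude that
$$a\sqrt{s^2+u^2}\le\frac aH\sum_i\sqrt{s^2+u_i^2}\le s+\frac1H\sum_i\pi_i\le(1+\eta)\|y\| .$$
Together with \eqref{dist} and the choice of $\eta_0$, this gives $\|x-\bx\|\le\kappa\|y\|$. Since $T(x)$ is empty for $x\notin C$, inequality \eqref{ssr} holds on all of $X$.
\end{proof}

\begin{remark}\label{notmin}\rm
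Here $T$ is the optimality mapping for minimizing $-\frac12\|x-q\|^2$ over $C$. Its only critical point $\bx$ is not a local minimizer, as one sees by increasing $s$. Also, \eqref{mult} shows that the range of $T$ lies in the half-space $y_0\le0$, so $T$ is not metrically regular at $\bx$ for $0$. The lower bounds below therefore concern strong subregularity when it is not accompanied by local optimality or metric regularity.
\end{remark}

\section{A lower bound for projection and quasi-Newton methods}\label{oracle}

Consider algorithms that know $M$ and $q$ but learn about $C\subset\R^n$ only through {\em calls} of the following kind. The algorithm chooses a vector $z$ and a positive definite matrix $B$, not necessarily symmetric. It receives the unique solution of
\begin{equation}\label{call}
Bx+z+N_C(x)\ni0 .
\end{equation}
A projection is a call with $B=I$. A step of \eqref{qn} with $F=N_C$ and positive definite $B_k$ is also a call. Computation between calls is unrestricted, and the algorithm may be randomized.

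\begin{theorem}\label{query}
Let $\kappa>\kappa_*$ and $\theta\in(0,1)$. There is $\eta>0$ such that, for every $n\ge3$ and every algorithm making at most $Q$ calls, there exists a problem of class $\cS(\kappa)$ in $\R^n$, with $M=-I$ and $\|\bx\|=1$, on which the output $\hat x$ satisfies
$$\operatorname{Prob}\big(\|\hat x-\bx\|\le\theta\big)\le(Q+1)\,e^{-\eta^2(n-2)/2}.$$
\end{theorem}

\begin{proof}
Take $W$ and $\eta_0$ from Theorem~\ref{gadget}, and choose $\eta\in(0,\eta_0]$ with $\theta^2<1-\eta^2$. Let $N=n-2$. For a unit vector $\xi\in\R^N$, the set
$$K=\big\{(v,\lambda)\ \big|\ 0\le\lambda\le1,\ \|v-(1-\lambda)\xi\|\le\eta\lambda\big\}$$
is compact and convex. Let $P$ be its projection onto $\R^N$ and put $u(v)=\max\{\lambda\mid(v,\lambda)\in K\}$. Then $u$ is concave and upper semicontinuous, $u(\xi)=0$, and $u=1$ on $\eta\ball$. Every $v\in P$ can be written as
\begin{equation}\label{rep}
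v=(1-u(v))\xi+u(v)v'\quad\text{with }\|v'\|\le\eta .
\end{equation}
Hence \eqref{needle} holds with $H=1$ and $\bv=\xi$. Let $C_\xi$ be the set in \eqref{data}. The corresponding problem belongs to $\cS(\kappa)$ and has the solution $\bx=(0,0,\xi)$, while $M$ and $q$ do not depend on $\xi$.

Every $C_\xi$ contains the set
$$C_0=\{(s,t,v)\mid s\ge0,\ 0\le t\le\eta W(s,1),\ \|v\|\le\eta\}.$$
In fact, $C_\xi$ is the closed convex hull of $C_0\cup\{\bx\}$. To see this, let $(s,t,v)\in C_\xi$ and $u=u(v)$. If $u>0$, this point equals $(1-u)\bx+u(s/u,t/u,v')$ with $v'$ from \eqref{rep}, and $(s/u,t/u,v')\in C_0$ because $W$ is positively homogeneous. If $u=0$, the point is $(s,0,\xi)$, which is the limit of $(1-\lambda)\bx+\lambda(s/\lambda,0,0)$ as $\lambda\downarrow0$.

Call a vector $w=(w_s,w_t,w_v)$ {\em harmless} if $\la w_v,\xi\ra\le\eta\|w_v\|$. Suppose that $w\in N_{C_0}(x)$ is harmless. Since $\{0\}\times\{0\}\times\eta\ball\subset C_0$, we have
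$$\la w,x\ra\ge\eta\|w_v\|\ge\la w,\bx\ra ,$$
and so $w\in N_{C_\xi}(x)$. Consequently, if $x$ solves \eqref{call} for $C_0$ and $-(Bx+z)$ is harmless, then $x$ also solves \eqref{call} for $C_\xi$.

Fix the random choices of the algorithm and run it for at most $Q$ calls, answering according to $C_0$. This produces at most $Q$ vectors $-(Bx+z)$ and at most one output $\hat x$, none of which depends on $\xi$. Now draw $\xi$ uniformly from $\{\pm N^{-1/2}\}^N$. By Hoeffding's inequality, all of these vectors, including $\hat x$, are harmless with probability at least $1-(Q+1)e^{-\eta^2N/2}$. In that event the run for $C_\xi$ coincides with the run for $C_0$, and
$$\|\hat x-\bx\|^2\ge\|\hat x_v\|^2-2\eta\|\hat x_v\|+1\ge1-\eta^2>\theta^2 .$$
Averaging over the random choices of the algorithm, we find a vector $\xi$ for which the asserted bound holds.
\end{proof}

Hiding a random direction from an oracle is a classical technique; see \cite{NY}. The point here is that it can be done within $\cS(\kappa)$ for every $\kappa>\kappa_*$. On these problems the exact Newton method reaches $\bx$ in one step from any starting point. In contrast, if \eqref{qn} is the only access to $C$, then every rule for choosing $r_k$ and positive definite $B_k$ needs exponentially many steps, in the worst case, just to halve the initial error.

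\section{Explicitly given polyhedra}\label{poly}

In this section the algorithm receives a complete list of inequalities describing $C$. A running time is {\em quasi-polynomial} if it is at most $2^{(\log L)^{O(1)}}$ on inputs of length $L$.

\begin{theorem}\label{hard}
Fix $\kappa>\kappa_*$ and $\theta\in(0,1)$. Suppose that a randomized quasi-polynomial-time algorithm solves \eqref{task} with probability at least $1/2$ whenever $X=\R^n$, $M=-I$, $q$ is rational and $C$ is given by rational linear inequalities. Then every problem in {\rm NP} has a randomized quasi-polynomial-time algorithm with one-sided error.
\end{theorem}

We will build a polyhedral needle whose tip encodes the only satisfying assignment of a Boolean formula. The construction uses three known tools: multilinear extensions \cite{BFL}, their correction along random lines \cite{BF}, and the Sherali--Adams relaxation \cite{SA}. The Euclidean norm is known to be hard to maximize over a polytope, even approximately; see Brieden \cite{Bri}. We need the additional information \eqref{needle} about the shape of the polytope, at every distance from the tip.

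\subsection{Local distributions}

Let $\Phi$ be a conjunction of clauses with at most three literals each. After adding variables fixed by one-literal clauses, we may index the variables by $\{0,1\}^m$, where $m\ge1$ is logarithmic in the length $|\Phi|$. Put $r=m+1$. Let $\F$ be a prime field with $r<|\F|\le2r$, and let $Z=\F^m$, with standard basis $e_1,\dots,e_m$. Consider the following {\em tests} on a function $g:Z\to\F$:
\begin{itemize}
\item[(a)] for each $z\in\{0,1\}^m$, that $g(z)\in\{0,1\}$; and for each clause, that the values of $g$ at its variables satisfy it;
\item[(b)] for each $z\in Z$ and $i\le m$, that $g(z)-2g(z+e_i)+g(z+2e_i)=0$;
\item[(c)] for each $z,h\in Z$, that $\sum_{i=0}^r(-1)^i\binom ri g(z+ih)=0$.
\end{itemize}
A test in (a) or (b) involves at most three points, and a test in (c) at most $r+1$. The tests (b) say that $g$ is affine in each variable. Such a function is determined by its values on $\{0,1\}^m$, which can be arbitrary. It is a polynomial of degree less than $r$, and so it passes (c). Thus the functions passing (a) and (b) correspond bijectively to the satisfying assignments of $\Phi$, and they pass all the tests.

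A {\em local distribution of level $\ell$} is a family $\mu=(\mu_S)$ of probability distributions on $\F^S$, indexed by the sets $S\subset Z$ with $|S|\le\ell$, that has two properties. First, $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subset S$. Second, $\mu_S$ gives mass zero to every assignment that fails a test whose points all lie in $S$. These families form a polytope.

For an event concerning the values of $g$ at no more than $\ell$ points, we write $\mu[\,\cdot\,]$ for its probability, which is well defined. If an event concerning a single value $g(z)$ has positive probability, we can {\em condition} on it. To do so, we condition each $\mu_{S\cup\{z\}}$ with $|S|\le\ell-1$ and take its marginal on $S$. The result is a local distribution of level $\ell-1$. For a tuple $\zz=(z_1,\dots,z_j)$ we write $g(\zz)=(g(z_1),\dots,g(z_j))$, and $\E$ denotes the uniform average.

\begin{proposition}\label{spread}
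Suppose that $\Phi$ has exactly one satisfying assignment, and let $\bg$ be the corresponding function. Let $j\ge0$, and let $\nu$ be a local distribution of level at least $r+j$ such that $\nu[g(z_0)=\bg(z_0)]=0$ for some $z_0\in Z$. Then
$$\E_{\zz\in Z^j}\sum_{\al\in\F^j}\nu[g(\zz)=\al]^2\le\Big(1-\frac1{3r}\Big)^j .$$
\end{proposition}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Let $j\ge1$, so that the level is at least $r+1\ge3$. For each $z$, let $g^*(z)$ be a most probable value of $g(z)$. Put $e(z)=\nu[g(z)\ne g^*(z)]$ and $\bar e=\E_ze(z)$.

We first show that $\bar e\ge1/(3r)$. Fix $z\in Z$. If $h$ is uniform in $Z$, then so is $z+ih$ for $1\le i\le r$. Hence some $h$ satisfies $\sum_{i=1}^re(z+ih)\le r\bar e$. With probability at least $1-r\bar e$, the function $g$ agrees with $g^*$ at these $r$ points, and then the test (c) forces one particular value of $g(z)$. Therefore $e(z)\le r\bar e$ for every $z$.

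If $\bar e<1/(3r)$, it follows that on any set of at most three points $g$ agrees with $g^*$ with positive probability. Then $g^*$ passes all tests in (a) and (b), so $g^*=\bg$. This is impossible, because the value $\bg(z_0)$ has probability zero. Hence $\bar e\ge1/(3r)$.

Whenever $\nu[g(z)=\alpha]>0$, conditioning on this event gives a local distribution of level at least $r+j-1$ in which $g(z_0)=\bg(z_0)$ still has probability zero. By the induction hypothesis, the quantity to be estimated is therefore at most
$$\Big(1-\frac1{3r}\Big)^{j-1}\E_z\sum_{\alpha\in\F}\nu[g(z)=\alpha]^2\le\Big(1-\frac1{3r}\Big)^{j-1}(1-\bar e)\le\Big(1-\frac1{3r}\Big)^j .$$
This completes the induction.
\end{proof}

\subsection{A polyhedral needle}

Fix a rational $\eta\in(0,1)$, and put $\eps=\eta/6$ and $k=6r\lceil\log_2(|Z|/\eps)\rceil$. Then $k$ is even, $k\ge r+1$, and
\begin{equation}\label{k}
|Z|\Big(1-\frac1{3r}\Big)^{k/2}\le\eps .
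\end{equation}
For a local distribution $\mu$ of level at least $k$, define the vector
$$\varphi(\mu)=|Z|^{-k/2}\big(\mu[g(\zz)=\al]\big)_{\zz\in Z^k,\ \al\in\F^k}.$$
Let $\Sigma$ be the number of subsets of $Z$ with at most $2k$ elements. Let $P$ be the polytope of all vectors
\begin{equation}\label{P}
v=\Big((1-\eps)\varphi(\mu),\ \frac\eps{4\Sigma}\,\mu\Big),\qquad\text{$\mu$ a local distribution of level $2k$.}
\end{equation}
On $P$ we define $H=|Z|^k$ concave polyhedral functions with values in $[0,1]$ by
\begin{equation}\label{u}
u_\zz(v)=\min_{\al\in\F^k}\big(1-\mu[g(\zz)=\al]\big),\qquad\zz\in Z^k .
\end{equation}

\begin{proposition}\label{polyneedle}
Suppose that $\Phi$ has exactly one satisfying assignment. Let $\bar\mu$ be the local distribution concentrated on $\bg$, and let $\bv$ be the corresponding point of $P$. Then \eqref{P} and \eqref{u} define an $\eta$-needle with tip $\bv$.
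\end{proposition}

\begin{proof}
The vector $\bar\varphi=\varphi(\bar\mu)$ has norm $1$, and $\|\bar\mu\|=\sqrt\Sigma$. Hence $\|\bv\|\le1$. Clearly $u_\zz(\bv)=0$ for all $\zz$. Take any $v\in P$, with its local distribution $\mu$, and set
$$\delta_\zz=\mu[g(\zz)\ne\bg(\zz)],\qquad\Delta=\max_{\zz\in Z^k}\delta_\zz,\qquad\delta=\E_{\zz\in Z^k}\delta_\zz=\la\bar\varphi,\bar\varphi-\varphi(\mu)\ra .$$
We will compare all the quantities in \eqref{needle} with $\Delta$.

For a single point $z$, put $\beta_z=\mu[g(z)\ne\bg(z)]$; then $\beta_z\le\Delta$. If $\beta_z>0$, let $\nu^z$ be obtained by conditioning $\mu$ on this event. Its level is $2k-1\ge r+k$, so Proposition~\ref{spread} gives $\|\varphi(\nu^z)\|\le(1-1/(3r))^{k/2}$. By \eqref{k}, the vector
$$\omega=\sum_{z:\ \beta_z>0}\beta_z\,\varphi(\nu^z)\qquad\text{satisfies}\qquad\|\omega\|\le\eps\Delta .$$

Write $\varphi(\mu)=\varphi'+\varphi''$, where $\varphi'$ keeps the coordinates $(\zz,\al)$ with $\al=\bg(\zz)$ and $\varphi''$ keeps the others. If $\al\ne\bg(\zz)$, the event $g(\zz)=\al$ is contained in the event $g(z)\ne\bg(z)$ for some entry $z$ of $\zz$. Hence $0\le\varphi''\le\omega$ coordinatewise, and we obtain
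\begin{equation}\label{split}
\|\varphi''\|\le\eps\Delta,\qquad\|\varphi'-\bar\varphi\|=\big(\E_\zz\delta_\zz^2\big)^{1/2}\le\Delta .
\end{equation}
Every set $S$ with $|S|\le2k$ is covered by two $k$-tuples, so $\|\mu_S-\bar\mu_S\|_1\le4\Delta$. Thus $\|\mu-\bar\mu\|\le4\Sigma\Delta$, which together with \eqref{split} gives
\begin{equation}\label{vdist}
\|v-\bv\|\le(1+2\eps)\Delta .
\end{equation}

Next, let $\zz^*$ attain the maximum $\Delta$. For any $\zz\in Z^k$, the entries of $\zz^*$ and $\zz$ form a set of at most $2k$ points. The union bound for the distribution on this set gives
$$\Delta\le\delta_\zz+\sum_{z\in Z}\mu\big[g(z)\ne\bg(z),\ g(\zz)=\bg(\zz)\big].$$
Averaging over $\zz$, we find $\Delta\le\delta+\la\omega,\bar\varphi\ra\le\delta+\eps\Delta$. By \eqref{u},
$$\delta_\zz-\max_{\al\ne\bg(\zz)}\mu[g(\zz)=\al]\ \le\ u_\zz(v)\ \le\ \delta_\zz .$$
By the Cauchy--Schwarz inequality, the average over $\zz$ of the maximum on the left is at most $\|\varphi''\|\le\eps\Delta$. Hence the mean $u$ of the functions $u_\zz$ satisfies
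\begin{equation}\label{ubounds}
(1-2\eps)\Delta\le\delta-\eps\Delta\le u(v)\le\delta .
\end{equation}

Since $(1+2\eps)/(1-2\eps)\le1+\eta$, the first inequality in \eqref{needle} follows from \eqref{vdist} and \eqref{ubounds}. For the second, note that $\la\bar\mu,\bar\mu-\mu\ra\ge0$, and so
$$\la\bv,\bv-v\ra\ge(1-\eps)^2\delta\ge(1-\eta)u(v).$$
Both inequalities in \eqref{needle} are now established.
\end{proof}

\subsection{The reduction}

We use the theorem of Valiant and Vazirani \cite{VV} in the following form. There is a randomized polynomial-time transformation of a Boolean formula $\Psi$ into a conjunction $\Phi$ of clauses with at most three literals each. If $\Psi$ is unsatisfiable, so is $\Phi$. If $\Psi$ is satisfiable, then $\Phi$ has exactly one satisfying assignment with probability at least inverse polynomial in $|\Psi|$.

\begin{proof}[Proof of Theorem~\ref{hard}]
Take $W$ and $\eta_0$ from Theorem~\ref{gadget}, and fix a rational $\eta\in(0,\eta_0]$ with $\theta(1+\eta)<1-\eta$. Given $\Psi$, generate $\Phi$ and form the data \eqref{data} from \eqref{P} and \eqref{u}. Because $b_j\ge0$, the upper bound on $t_\zz$ in \eqref{data} is equivalent to the linear inequalities
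$$t_\zz\le\frac\eta H\Big(p_js+b_j\big(1-\mu[g(\zz)=\al]\big)\Big)\quad\text{for all $j$ and $\al$.}$$
All coefficients are rational, since $k$ is even. We have $k\log|Z|=O(m^4)$, so the complete description of $q$ and $C$ can be written in time $2^{O(\log^4|\Phi|)}$.

Run the assumed algorithm on these data, stopping it when its time bound is reached. If it returns a point $(\hat s,\hat t,\hat v)$, maximize $\la\hat v,\cdot\ra$ over $P$ by linear programming. From a maximizer, read off a most probable value of $g(z)$ for each $z\in\{0,1\}^m$. Accept if these values satisfy $\Phi$, and reject in all other cases. This procedure takes quasi-polynomial time and never accepts an unsatisfiable $\Psi$.

Suppose that $\Phi$ has exactly one satisfying assignment. By Proposition~\ref{polyneedle} and Theorem~\ref{gadget}, the problem belongs to $\cS(\kappa)$, and its solution $(0,0,\bv)$ has norm at most $1$. Thus $\|\hat v-\bv\|\le\theta$ with probability at least $1/2$. In that event \eqref{needle} gives, for every $v\in P\setminus\{\bv\}$,
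$$\la\hat v,\bv-v\ra\ge\la\bv,\bv-v\ra-\theta\|\bv-v\|\ge\big(1-\eta-\theta(1+\eta)\big)u(v)>0 .$$
Hence $\bv$ is the only maximizer, and the procedure accepts. After polynomially many independent repetitions, a satisfiable $\Psi$ is accepted with probability at least $1/2$. Since satisfiability is NP-complete, the theorem follows.
\end{proof}

The examples also limit what can be achieved under the weak Minty condition, where the usual goal is a small residual.

\begin{corollary}
Let $\varrho>\kappa_*$. Consider problems \eqref{avi} with $M=-I$ that have a solution $\bx\in\ball$ satisfying \eqref{minty}. The lower bounds of Theorems~\ref{query} and~\ref{hard} hold for the task of finding a point $x$ with $d(0,T(x))\le1/2$ in such problems.
\end{corollary}

\begin{proof}
Apply the two theorems with $\kappa=\min\{\varrho,3/2\}$ and $\theta=3/4$. Every problem in $\cS(\kappa)$ satisfies \eqref{minty}, and $d(0,T(x))\le1/2$ implies $\|x-\bx\|\le\theta$.
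\end{proof}

We close with the limits of these results. By \eqref{scale}, the examples can be placed arbitrarily close to the starting point. They therefore rule out efficient methods whose region of guaranteed progress depends only on the constants in \eqref{ssr}. They do not rule out smaller regions that depend on other features of the data, such as those in which the active constraints can be identified. Our polyhedra are unbounded and are not orthants, and we do not determine the threshold for linear complementarity problems. The reduction takes quasi-polynomial time, and we do not know whether a polynomial one exists. Finally, the value $\kappa=\kappa_*$ is covered by neither side of the argument.

\begin{thebibliography}{99}

\bibitem{AKW} A. Alacaoglu, D. Kim, S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071 (2024).

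\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432 (2025).

\bibitem{BFL} L. Babai, L. Fortnow, C. Lund, Non-deterministic exponential time has two-prover interactive protocols, Comput. Complexity 1 (1991) 3--40.

\bibitem{BF} D. Beaver, J. Feigenbaum, Hiding instances in multioracle queries, in: STACS 90, Lecture Notes in Comput. Sci. 415, Springer, 1990, 37--48.

\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, Improved hardness results for min-max optimization with coupled constraints, arXiv:2411.03248 (2024).

\bibitem{Bri} A. Brieden, Geometric optimization problems likely not contained in APX, Discrete Comput. Geom. 28 (2002) 201--209.

\bibitem{BLS} S. Bubeck, Y. T. Lee, M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187 (2015).

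\bibitem{Chung} S. J. Chung, NP-completeness of the linear complementarity problem, J. Optim. Theory Appl. 60 (1989) 393--399.

\bibitem{CDK} R. Cibulka, A. L. Dontchev, A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, J. Math. Anal. Appl. 457 (2018) 1247--1282; arXiv:1701.02078.

\bibitem{DDJ} J. Diakonikolas, C. Daskalakis, M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, in: Proc. AISTATS 2021.

\bibitem{DR} A. L. Dontchev, R. T. Rockafellar, Implicit Functions and Solution Mappings, 2nd ed., Springer, 2014.

\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (5) (1980) 223--228.

\bibitem{NY} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{Par} O. Paradise, Smooth and strong PCPs, in: Proc. ITCS 2020, LIPIcs 151, Article 2.

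\bibitem{SA} H. D. Sherali, W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411--430.

\bibitem{VV} L. G. Valiant, V. V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986) 85--93.

\end{thebibliography}

\end{document}
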